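Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Spectral Calculus on a Reflexive Space Preserves Lipschitz Constants Only If It Comes from a Jordan Algebra

Several nonsymmetric cones, including the circular cone, admit vector-valued functions obtained by applying a scalar function to spectral values. We determine when such a construction can respect composition and also preserve Lipschitz constants. Let the Lipschitz functions on $\mathbb R$ act on a reflexive real Banach space. Assume that the action is linear in the function, that it respects composition, and that the truncations of each vector converge to it. We prove that if the absolute value alone is nonexpansive, then the bounded elements form a JBW-algebra with a faithful normal finite trace, and the action is its functional calculus. We also determine the norm, which is Hilbertian when the positive cone is irreducible. No inner product, symmetry group, or differentiability is assumed. In finite dimensions the positive cone must therefore be symmetric, whichever norm is chosen.

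## 1. Introduction

Every $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$ has a spectral decomposition $x=\lambda_1(x)u_x^1+\lambda_2(x)u_x^2$ with respect to the circular cone $\mathcal L_\theta=\{x\mid \|x_2\|\le x_1\tan\theta\}$. A scalar function $f$ then induces the map

$$f^{\mathcal L_\theta}(x)=f(\lambda_1(x))u_x^1+f(\lambda_2(x))u_x^2. \tag{1}$$

Zhou and Chen [1], continuing [2], showed that (1) inherits many analytic properties from $f$, as the functions associated with second-order and symmetric cones do [3, 4]. They also found an exception: for $\theta\ne45^\circ$, the parity of $f$ can be lost. The search for a common framework for such functions on nonsymmetric cones is described in [5].

For a symmetric cone $K$, the maps $f^K$ have two basic properties:

- (a) $(f\circ g)^K=f^K\circ g^K$;
- (b) $f^K$ has the same Lipschitz constant as $f$.

Circular cones keep (b), and their loss of parity is a failure of (a) for $g(t)=-t$. The $p$-order cones keep (a) and lose (b); see Example 16. Can a nonsymmetric cone keep both, if we are free to choose the decomposition and the norm?

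We make the question precise as follows. A *spectral calculus* on a real Banach space $X\neq\{0\}$ assigns a map $f^X:X\to X$ to every Lipschitz function $f:\mathbb R\to\mathbb R$, subject to three conditions:

- (C1) $f\mapsto f^X$ is linear and sends the identity function to the identity map;
- (C2) $(f\circ g)^X=f^X\circ g^X$;
- (C3) if $f_n(t)=\max\{t-n,0\}$, then $f_n^X(x)\to0$ for every $x\in X$.

We write $f(x)$ for $f^X(x)$. In particular, $x_+$, $x_-$, and $|x|$ come from $\max\{t,0\}$, $\max\{-t,0\}$, and $|t|$. The constant function $1$ gives a constant map, whose value is denoted by $e$. The *positive cone* is $K=\{x\mid x_-=0\}$. Our only metric hypothesis is

$$\big\||x|-|y|\big\|\le\|x-y\|\qquad\forall x,y\in X. \tag{2}$$

Theorem 13 classifies the spectral calculi that satisfy (2) on reflexive spaces. The space must be the completion of a JBW-algebra with a faithful normal trace, under a norm of the form

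$$\|x\|=\rho\big(E(x^2)^{1/2}\big). \tag{3}$$

Here $E$ is the center-valued trace and $\rho$ is a lattice norm on the center. Conversely, every norm (3) makes all Lipschitz constants pass from $f$ to $f^X$. Thus, in a reflexive space, (2) yields the convexity of $K$, a trace, a bilinear Jordan product, and, when $K$ is irreducible, an inner product.

The idea of taking a functional calculus as the primitive notion goes back to Segal [6]. A calculus alone does not give a bilinear product [7]. Known characterizations of Jordan structure add conditions on pure states or on compressions [8–10], facial homogeneity of a self-dual cone in Hilbert space [11], strong symmetry [12, 13], a gauge-reversing map [14], or higher-order regularity [15]. None of these is assumed here. In the opposite direction, (2) is known for the Hilbert–Schmidt norm [16]. Lipschitz estimates with larger constants hold in the Schatten classes for $1<p<\infty$ [17].

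Several tools in the proof are borrowed. Lemma 1(c) is modeled on the uniqueness of sunny nonexpansive retractions [18]. Lemma 4 uses Lindenstrauss's linearization by invariant means [19, Chapter 7]. Lemma 5 is in the spirit of Lancien's renormings [20]. Section 4 builds a substitute for Halmos's two-subspace theorem [21] in order to verify the criterion of Alfsen and Shultz for a bilinear product [8, Chapter 9]. The norm formula is obtained by a variant of Dixmier averaging.

We close this section with the standard facts that we use.

- (a) A nonempty closed bounded convex set in a reflexive space has a strongly exposed point [19, Chapter 5].
- (b) A group of linear isometries that leaves a nonempty weakly compact convex set invariant has a fixed point in that set [22].
- (c) Suppose that a complete order unit space is a Jordan algebra whose identity is the order unit $e$, and that $-e\le x\le e$ implies $0\le x^2\le e$. Then it is a JB-algebra with the given order [8, Theorem 1.11]. A *JBW-algebra* is a monotone complete JB-algebra with a separating family of normal states.
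- (d) A *symmetry* is an element $w$ with $w^2=e$. It defines the automorphism $U_wx=2w\circ(w\circ x)-x$. A *trace* is a bounded positive functional $\tau$ invariant under all $U_w$. For a faithful normal trace on a JBW-algebra, the *center-valued trace* is defined by $\tau(c\circ Ex)=\tau(c\circ x)$ for central $c$. It is positive, fixes the center, and satisfies $EU_w=E$.
- (e) For idempotents $u,v$ of a JBW-algebra, there are a central idempotent $c$ and a symmetry $w$ with $U_w(c\circ u)\le c\circ v$ and $U_w((e-c)\circ v)\le(e-c)\circ u$ [23, Theorem 5.2.13].

## 2. Convexity, Orthogonality, and Spectral Decomposition

From here through Lemma 12, $X$ is reflexive and carries a spectral calculus satisfying (2).

The maps $x\mapsto x_\pm=(|x|\pm x)/2$ are nonexpansive. Hence piecewise linear functions, which are linear combinations of $1$, $t$, and the functions $(t-\lambda)_+$, act continuously. The set $K$ is a closed cone with $K\cap(-K)=\{0\}$, and $f(x)\in K$ whenever $f\ge0$. We write $x\le y$ for $y-x\in K$.

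We write $x\perp y$ if $x=(x-y)_+$ and $y=(x-y)_-$. This relation is symmetric. By (C2), it survives multiplication of $x$ and $y$ by nonnegative scalars. Let $T(x)$ be the closure of $K-\mathbb R_+x$. Applying (2) to $c\in K$ and $\lambda x-ty$ gives

$$\|d-ty\|\le\|d+ty\|\qquad\text{if } x\perp y,\ d\in T(x),\ t\ge0. \tag{4}$$

**Lemma 1.** *The following hold.*

- (a) *$K$ is convex.*
- (b) *If $0\le x\le y$, then $\|x\|\le\|y\|$. If $\pm x\le y$, then $\|x\|\le3\|y\|$.*
- (c) *If $x\perp y$, $c\in K$, and $-c\in T(x)$, then $c\perp y$. This applies in particular when $0\le c\le\lambda x$ for some $\lambda\ge0$.*

*Proof.* (a) Let $c_1,c_2\in K$ and $z=(c_1+c_2)/2$. Put $\varphi(t)=\|c_1-z_++tz_-\|$. Note that $c_2-z_+=-(c_1-z_++2z_-)$. Applying (4) to $c_1-z_+$ and to $c_2-z_+$ gives

$$\varphi(-t)\le\varphi(t),\qquad\varphi(2+t)\le\varphi(2-t)\qquad(t\ge0).$$

Thus $\varphi(t+4)\le\varphi(t)$ for $t\ge0$. The sequence $\varphi(4n)$ is therefore bounded, which forces $z_-=0$.

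(b) If $0\le x\le y$, then $\|x\|=\|(-x)_--(y-x)_-\|\le\|y\|$. If $\pm x\le y$, apply this to $0\le x+y\le2y$.

(c) Put $z=c-y$ and $d=z_+-c=z_--y$. Then $-d\in T(z_+)$ and, by (a), $d\in T(x)$. For $0<t<1$, using (4) first with $z_+\perp z_-$ and then with $x\perp y$ yields

$$\|(1+t)d+ty\|\le\|(1-t)d-ty\|\le\|a\|,\qquad a:=(1-t)d+ty.$$

On the other hand,

$$\frac{1+t}{1-t}\,a=(1+t)d+ty+\frac{2t^2}{1-t}\,y.$$

Together these give $\|a\|\le t\|y\|$. Letting $t\downarrow0$, we obtain $d=0$. $\square$

Define the *bounded part* and its order unit norm by

$$A=\{x\mid\pm x\le ce\text{ for some }c\ge0\},\qquad\|x\|_\infty=\min\{c\ge0\mid\pm x\le ce\}.$$

Put $\kappa_c(t)=\max\{-c,\min\{t,c\}\}$. By (C3), $\kappa_n(x)\to x$, so $A$ is dense in $X$ and $e\ne0$. By Lemma 1(b) and the closedness of $K$, the space $(A,\|\cdot\|_\infty)$ is complete.

**Lemma 2.** *For $x\in A$, the map $f\mapsto f(x)$ extends to a positive linear map from the bounded Borel functions into $A$. It turns bounded pointwise convergence into convergence in $X$, and it satisfies $g(f(x))=(g\circ f)(x)$.*

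*Proof.* For $c=\|x\|_\infty$ we have $x=\kappa_c(x)$. Hence $f\mapsto f(x)$ extends to a bounded positive operator $C[-c,c]\to X$. Since $X$ is reflexive, its second adjoint defines $f(x)\in X$ for bounded Borel $f$. This extension is positive, because $K$ is closed and convex, and so its values lie in $A$.

Suppose $f_n\to0$ boundedly and pointwise, and put $g_n=\sup_{k\ge n}|f_k|$. Then $g_n(x)$ decreases and tends weakly to $0$. Mazur's theorem and Lemma 1(b) give $\|g_n(x)\|\to0$, and hence $\|f_n(x)\|\to0$.

For piecewise linear $g$, the map $g^X$ is continuous, so the composition rule passes from Lipschitz $f$ to bounded Borel $f$ by bounded pointwise limits. With $f$ fixed, it then passes to all bounded Borel $g$ in the same way. $\square$

We call $p$ an *idempotent* if $p\perp p'$, where $p':=e-p$. For $x\in A$ and a Borel set $B$, the element $1_B(x)$ is an idempotent. The *support* of $x$ is $s(x)=1_{\mathbb R\setminus\{0\}}(x)$. Set

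$$A_p=\{x\mid\pm x\le cp\text{ for some }c\ge0\},$$

and let $X_p$ be the closure of $A_p$ in $X$. A *frame* is a finite family with sum $e$ all of whose subfamilies have idempotent sums. Linear combinations of the members of one frame are called *simple*.

**Lemma 3.** *Let $p,u,v$ be idempotents.*

- (a) *Positive elements $x\in A_p$ and $y\in A_{p'}$ satisfy $x\perp y$. Conversely, if $x\in A$ and $x\perp p'$, then $x\in A_p$.*
- (b) *For a frame $(u_i)$, we have $f(\sum\lambda_iu_i)=\sum f(\lambda_i)u_i$. Simple elements are dense in $(A,\|\cdot\|_\infty)$.*
- (c) *An element $x\in A$ belongs to $A_p$ if and only if $s(x)\le p$.*
- (d) *We have $u\perp v$ if and only if $u+v\le e$. In that case $u+v$ is an idempotent, and $u+v\le p$ whenever $u,v\le p$. Consequently, idempotents with sum $e$ form a frame, and $p-u$ is an idempotent when $u\le p$.*

*Proof.* (a) The first claim follows by applying Lemma 1(c) twice. For the converse, put $z=x-p'$ and $c=\|x\|_\infty$. Then $x=\kappa_c(z_+)\le c(e-z_-)_+=cp$.

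(b) By (a), the formula holds for $f(t)=(t-\lambda)_+$. It extends by linearity and Lemma 2. For density, approximate the identity function uniformly by step functions.

(c) If $s(x)\le p$, then $\pm x\le\|x\|_\infty p$. Conversely, suppose $\pm x\le cp$, and put $z=(x+cp)-p'$. By (a), $z_+=x+cp$ and $z_-=p'$. Thus $x=g(z)$ with $g(t)=t_++ct_--c$. Since $g(-1)=0$, part (b) gives

$$p'=1_{\{1\}}(z_-)=1_{\{-1\}}(z)\le1_{\{0\}}(x)=e-s(x).$$

(d) If $u+v\le e$, then $u\in A_{v'}$, so $u\perp v$. If $u\perp v$ and $z=u-v$, then $u=1_{\{1\}}(z)$ and $v=1_{\{-1\}}(z)$. So $u+v=1_{\{-1,1\}}(z)$ is an idempotent. If also $u,v\le p$, then $u+v=s(u+v)\le p$ by (c). The last claims follow by induction and from $p-u=(u+p')'$. $\square$

The following observation will be used twice. Let $x\in A$ and $q_n=1_{(-\infty,0)}(x+np')$. Then

$$q_n\le\big(e-(p'+x/n)_+\big)_+\longrightarrow p.$$

Since $K$ is weakly closed, it follows that for any constant $c$,

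$$\pm y_n\le cq_n\ \ \forall n\quad\Longrightarrow\quad\text{all weak cluster points of }(y_n)\text{ lie in }A_p. \tag{5}$$

## 3. Isometric Reflections, Trace, and Rank Inequality

We first extract linear isometries from the nonlinear inequality (2).

**Lemma 4.** *For each idempotent $p$, there is a unique linear projection $P_p$ of $X$ onto $X_p$ such that $S_p:=I-2P_p$ is an isometry. It vanishes on $X_{p'}$ and maps $K$ into $K$. If $u\le p$ are idempotents, then $P_uP_p=P_pP_u=P_u$.*

*Proof.* *Step 1 (existence).* For $x\in A$ and $m,n\in\mathbb N$, put

$$\Pi_{m,n}(x)=mp-(x-mp+np')_-.$$

Then $\Pi_{m,n}(0)=0$, and the map

$$x-2\Pi_{m,n}(x)=|x-mp+np'|-mp-np'$$

is nonexpansive. Define $\Pi(x)=\lim_m\lim_n\Pi_{m,n}(x)$, using weak limits along a free ultrafilter. Then $I-2\Pi$ is nonexpansive. By (5), applied to $x-mp$, the values of $\Pi$ lie in $X_p$. Put $Y=A_p+A_{p'}$. By Lemma 3(a), $\Pi(x_1+x_0)=x_1$ for $x_1\in A_p$ and $x_0\in A_{p'}$. In particular, $\Pi$ is linear on $Y$.

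Take invariant means on the additive groups $Y$ and $A$. By reflexivity, they can be applied to bounded $X$-valued functions. Set

$$\Pi_1(x)=\operatorname*{mean}_{y\in Y}\,[\Pi(x+y)-\Pi(y)],\qquad P_px=\operatorname*{mean}_{y\in A}\,[\Pi_1(x+y)-\Pi_1(y)].$$

Invariance of the first mean gives $\Pi_1(x+y)=\Pi_1(x)+\Pi(y)$ for $y\in Y$. Invariance of the second shows that $P_p$ is additive. Moreover, $P_p=\Pi$ on $Y$, and $\|x-2P_px\|\le\|x\|$ by averaging.

Hence $P_p$ extends to a bounded linear projection of $X$ onto $X_p$ that vanishes on $X_{p'}$. The map $S_p$ is a contractive involution, so it is an isometry.

*Step 2 (uniqueness).* Let $P$ be another such projection, and put $N=P-P_p$. Then $N^2=0$ and $S_p(I-2P)=I+2N$. The powers $I+2nN$ are isometries, so $N=0$.

*Step 3 (nested idempotents).* If $u\le p$, then $P_pP_u=P_u$. The operator $S_pP_uS_p=2P_uP_p-P_u$ is a projection onto $X_u$ whose reflection $S_pS_uS_p$ is an isometry. By Step 2 it equals $P_u$. Thus $P_uP_p=P_u$.

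*Step 4 (positivity).* Let $x\in K$ and $y=P_px$. By continuity of $\kappa_1$ and Lemma 3(c), $\kappa_1(y)\in A_p$. Therefore $u=1_{(-\infty,0)}(\kappa_1(y))\le p$. The truncations of $y_-$ and $y_+$ lie in $A_u$ and $A_{u'}$, respectively. Hence $P_ux=P_uy=-y_-$.

Put $\varphi(t)=\|x+ty_-\|$. Applying $S_u$ shows that $\varphi(t)=\varphi(2-t)$. By (4), $\varphi(-t)\le\varphi(t)$ for $t\ge0$. So $\varphi(t+2)\le\varphi(t)$ for $t\ge0$, and $y_-=0$. $\square$

Since $P_pe=p$, positivity gives $P_pA=A_p$. Let $G$ be the group of all surjective linear isometries of $X$.

**Lemma 5.** *For each $x\in X$, there is $\psi\in X^*$, invariant under the stabilizer of $x$ in $G$, with the following property. For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that*

$$y\in Gx,\ \|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\psi(x-y)\ge\delta(\varepsilon). \tag{6}$$

*Proof.* Let $\phi$, with $\|\phi\|\le1$, strongly expose a point $c$ of the closed convex hull of $Gx$. Choose $\delta(\varepsilon)>0$ so that $\phi(c-y)\ge\delta(\varepsilon)$ for all $y\in Gx$ with $\|c-y\|\ge\varepsilon/2$.

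Since $\sup_{Gx}\phi=\phi(c)$, there are $g_n\in G$ with $g_nx\to c$. Every weak cluster point of the functionals $\phi\circ g_n$ satisfies (6). The functionals of norm at most one that satisfy (6) for all $\varepsilon$ thus form a nonempty weakly compact convex set. This set is invariant under the stabilizer of $x$, so fact (b) of Section 1 gives a fixed point. $\square$

**Lemma 6.** *The following hold.*

- (a) *There is $\tau\in X^*$, strictly positive on $K\setminus\{0\}$, such that $\tau=\tau P_p+\tau P_{p'}$ for every idempotent $p$.*
- (b) *If $x\in A$ and $P_px=0$, then $(x+np')_-\to0$ as $n\to\infty$.*
- (c) *For $x\in A\cap K$, we have $P_px=0$ if and only if $x\perp p$.*
- (d) *For a frame $(u_i)$ and $u_J=\sum_{i\in J}u_i$, we have $P_{u_J}P_{u_{J'}}=P_{u_{J\cap J'}}$ for all index sets $J,J'$.*

*Proof.* (a) Let $\tau$ be given by Lemma 5 for $x=e$. Since $S_pe=e-2p$, we have $\tau(p)>0$ for $p\neq0$. By approximation, $\tau\ge0$ on $K$. Every nonzero $x\in K$ dominates a positive multiple of a nonzero spectral idempotent of $\kappa_1(x)$, so $\tau(x)>0$. Finally, the isometry

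$$-S_pS_{p'}=2P_p+2P_{p'}-I$$

fixes $e$, and therefore it fixes $\tau$.

(b) Let $q_n$ be as in (5), and put $y_n=P_{q_n}x$. Then $\pm y_n\le\|x\|_\infty q_n$. Take $\psi$ from Lemma 5 for $x$. Since $S_px=x$, we have $\psi S_p=\psi$, so $\psi$ vanishes on $X_p$. By (5), $\psi(y_n)\to0$. As $x-S_{q_n}x=2y_n$, condition (6) gives $\|y_n\|\to0$. Now

$$0\le(x+np')_-=-P_{q_n}(x+np')\le-y_n,$$

and Lemma 1(b) applies.

(c) If $P_px=0$, then (b), applied to $-x$, shows that $-x\in T(p')$. Lemma 1(c) gives $x\perp p$. The converse follows from Lemmas 3(a) and 4.

(d) Let $x\in A\cap K$ and $y=P_{u_J}P_{u_{J'}}x$. By Lemma 4, $P_{u_{J\setminus J'}}y=0$. By (c) and Lemma 3, $s(y)\perp u_{J\setminus J'}$ and $s(y)\le u_J$. Hence $s(y)\le u_{J\cap J'}$. It follows that $y=P_{u_{J\cap J'}}y=P_{u_{J\cap J'}}x$. Such $x$ span a dense subspace. $\square$

We fix $\tau$ from now on. For $z\in A$ and any idempotent $p$,

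$$\tau(P_pz)\le\tau(P_pz_+)\le\tau(z_+), \tag{7}$$

with equality throughout for $p=s(z_+)$. The next lemma says that compression does not increase rank.

**Lemma 7.** *For idempotents $p,q$, we have $\tau(s(P_pq))\le\tau(q)$.*

*Proof.* We first show that, for $x,y\in A$,

$$x\le y\quad\Longrightarrow\quad\tau(s(x_+))\le\tau(s(y_+)). \tag{8}$$

Put $h=y-x$ and $p(t,\lambda)=1_{(\lambda,\infty)}(x+th)$. By (7), the function $t\mapsto\tau((x+th-\lambda e)_+)$ is convex and has subgradient $\tau(P_{p(t,\lambda)}h)$. Consequently,

$$\tau((y-\lambda e)_+)-\tau((x-\lambda e)_+)=\int_0^1\tau(P_{p(t,\lambda)}h)\,dt.$$

If $u\le v$ are idempotents, then $\tau(P_uh)=\tau(P_uP_vh)\le\tau(P_vh)$. So the integral is nonincreasing in $\lambda$. Taking the right derivative at $\lambda=0$ proves (8).

Now put $a=P_pq$ and $w_n=(q-a+np')_-$. Lemma 6(b) gives $w_n\to0$. The elements $y_n=a-np'-w_n$ satisfy $y_n\le q$. Since $(a-np')_+=a$, we also have $(y_n)_+\to a$. For $f_k(t)=\min\{kt_+,1\}$, inequality (8) yields

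$$\tau(f_k(a))=\lim_{n\to\infty}\tau\big(f_k((y_n)_+)\big)\le\tau(q).$$

Let $k\to\infty$. $\square$

## 4. Pairs of Idempotents and Jordan Product

We now split an arbitrary pair of idempotents into pieces that resemble pairs of rank-one $2\times2$ projections.

**Lemma 8.** *Let $p,q$ be idempotents and $\lambda\ge0$. Define*

$$a=P_pq,\qquad u=1_{(\lambda,\infty)}(a),\qquad v=s(P_qu),\qquad r=s(u+v).$$

*Then $u\le p$, $v\le q$, $u,v\le r$, and both $p-u$ and $q-v$ are orthogonal to $r$.*

*Proof.* The inequalities follow from Lemma 3(c). We have $P_{q-v}u=P_{q-v}P_qu=0$, so $u\perp q-v$ by Lemma 6(c). Hence $P_uv=P_uq=P_ua$.

Put $w=s(P_pv)$. Applying Lemma 7 twice gives $\tau(w)\le\tau(v)\le\tau(u)$. Also $P_pv=P_wP_pv\le P_wa$. By (7),

$$\begin{aligned}\tau(P_pv)&\le\tau(P_w(a-\lambda e))+\lambda\tau(w)\\&\le\tau((a-\lambda e)_+)+\lambda\tau(u)=\tau(P_ua)=\tau(P_uv).\end{aligned}$$

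By Lemma 6(a) and (d), $\tau(P_pv)=\tau(P_uv)+\tau(P_{p-u}v)$. Therefore $P_{p-u}v=0$, which means that $v\perp p-u$. Thus $u+v$ lies in both $A_{(p-u)'}$ and $A_{(q-v)'}$. So does its support $r$, by Lemma 3(c). $\square$

A *block* is a triple $(r,u,v)$ of idempotents with $u,v\le r$. We write $\bar u=r-u$ and $\bar v=r-v$. An ordered pair $(c,d)$ is *adjacent* if one member is taken from $\{u,\bar u\}$ and the other from $\{v,\bar v\}$. A *partition* of $(p,q)$ is a finite family of blocks whose sum is $(e,p,q)$.

**Lemma 9.** *Let $\eta=1/N$ with $N\in\mathbb N$. Every pair of idempotents has a partition in which each adjacent pair $(c,d)$ of each block satisfies either $c\perp d$, or*

$$s(P_cd)=c,\qquad\alpha c\le P_cd\le(\alpha+\eta)c\quad\text{for some }\alpha\in[0,1]. \tag{9}$$

*Proof.* Take a block, an adjacent pair $(c,d)$, and $\lambda\ge0$. Lemma 8, applied to $(c,d)$, splits the block into a sum of two blocks. The corresponding pair in the first block satisfies

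$$P_{c_1}d_1\ge\lambda c_1,\qquad s(P_{c_1}d_1)=c_1,$$

and the pair in the second satisfies $P_{c_2}d_2\le\lambda c_2$.

These properties persist under further splitting. Indeed, let $(c_0,d_0)$ be the part of any adjacent pair $(c,d)$ in a smaller block. Then $P_{c_0}d_0=P_{c_0}d=P_{c_0}P_cd$, so order bounds are inherited. Suppose that $s(P_cd)=c$, and put $w=c_0-s(P_{c_0}d_0)$. Then $P_wP_cd=0$, so $w\perp c$ by Lemmas 6(c) and 3(c). Since $w\le c$, we get $w=0$. Thus full support is inherited too.

Start with $(e,p,q)$. Split all current blocks successively for each of the eight adjacent pairs and each $\lambda\in\{0,\eta,\dots,1-\eta\}$. Since $0\le P_cd\le c$ always holds, the final partition has the required property. $\square$

Define

$$L_p=\tfrac12(I+P_p-P_{p'}).$$

**Lemma 10.** *For all idempotents $p,q$, we have $L_pq=L_qp$.*

*Proof.* A direct expansion gives $4(L_pq-L_qp)=\Delta$, where

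$$\Delta=(P_p-P_{p'})(q-q')-(P_q-P_{q'})(p-p').$$

Take a partition from Lemma 9. In a block $(r,u,v)$, put $x=u-\bar u$ and $y=v-\bar v$. By Lemma 6(d), $\Delta$ is the sum over the blocks of

$$\Delta_r=(P_u-P_{\bar u})y-(P_v-P_{\bar v})x.$$

*Case 1.* Some adjacent pair $(c,d)$ is orthogonal. Then $u,\bar u,v,\bar v$ are sums of members of the frame $(c,d,r-c-d,r')$. Both terms of $\Delta_r$ equal the coordinatewise product of $x$ and $y$ in this frame. So $\Delta_r=0$.

*Case 2.* No adjacent pair is orthogonal. Then (9) holds for all eight pairs. Lemma 7 gives

$$\tau(u)=\tau(\bar u)=\tau(v)=\tau(\bar v)>0.$$

Write $O(\eta)$ for an element between $-C\eta r$ and $C\eta r$, where $C$ is an absolute constant. By (9), $P_uy$ and $P_{\bar u}y$ are scalar multiples of $u$ and $\bar u$ up to $O(\eta)$. Moreover, $\tau(P_uy)+\tau(P_{\bar u}y)=\tau(y)=0$, so the two scalars are opposite up to a multiple of $\eta$. The same argument applies to $x$. Thus there are $a,b\in[-1,1]$ with

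$$\begin{aligned}P_uy&=au+O(\eta),&P_{\bar u}y&=-a\bar u+O(\eta),\\P_vx&=bv+O(\eta),&P_{\bar v}x&=-b\bar v+O(\eta).\end{aligned} \tag{10}$$

In particular, $\Delta_r=(a-b)r+O(\eta)$.

We claim that $a-b\to0$ as $\eta\to0$, uniformly over such blocks. Otherwise there are blocks $(r_n,u_n,v_n)$ with $\eta_n\to0$, $a_n\to a$, and $b_n\to b\ne a$. Note that $\|x_n\|=\|y_n\|=\|r_n\|$, since $S_{\bar u_n}r_n=x_n$ and $S_{\bar v_n}r_n=y_n$. Along an ultrafilter, define a seminorm on a three-dimensional space with basis $\mathbf r,\mathbf x,\mathbf y$ by

$$\nu(\xi_0\mathbf r+\xi_1\mathbf x+\xi_2\mathbf y)=\lim_n\frac{\|\xi_0r_n+\xi_1x_n+\xi_2y_n\|}{\|r_n\|}.$$

By Lemma 1(b), the errors in (10) disappear in this limit. The isometries $S_{u_n}$ and $S_{\bar u_n}$ therefore show that $\nu$ is invariant under the linear maps

$$\begin{aligned}\sigma&:\ \mathbf r\mapsto-\mathbf x,&&\mathbf x\mapsto-\mathbf r,&&\mathbf y\mapsto\mathbf y-a(\mathbf r+\mathbf x),\\\bar\sigma&:\ \mathbf r\mapsto\mathbf x,&&\mathbf x\mapsto\mathbf r,&&\mathbf y\mapsto\mathbf y+a(\mathbf r-\mathbf x).\end{aligned}$$

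It is also invariant under the two maps obtained by exchanging $\mathbf x$ with $\mathbf y$ and replacing $a$ by $b$.

The quotient by $\ker\nu$ is a finite-dimensional normed space. It therefore has an inner product invariant under all its linear isometries. In that inner product, $\mathbf r,\mathbf x,\mathbf y$ have the same nonzero length, because the four maps exchange them up to sign. The map $\sigma\bar\sigma$ negates $\mathbf x$ and fixes $\mathbf y-a\mathbf x$. Hence $\langle\mathbf x,\mathbf y\rangle=a\langle\mathbf r,\mathbf r\rangle$. By symmetry, $\langle\mathbf x,\mathbf y\rangle=b\langle\mathbf r,\mathbf r\rangle$. This contradicts $a\ne b$ and proves the claim.

Thus, for each $\varepsilon>0$, a sufficiently small $\eta$ gives $\pm\Delta_r\le\varepsilon r$ in every block. Summing gives $\pm\Delta\le\varepsilon e$, and so $\Delta=0$. $\square$

**Theorem 11.** *Let $X$ be a reflexive space with a spectral calculus satisfying (2). Then $A$ is a JBW-algebra with identity $e$ and positive cone $A\cap K$. The given calculus on $A$ is its continuous functional calculus, and $\tau$ is a faithful normal trace.*

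*Proof.* Let $D$ be the linear span of the idempotents. For $x=\sum a_ip_i\in D$, put $L_x=\sum a_iL_{p_i}$, a bounded operator on $(A,\|\cdot\|_\infty)$. Lemma 10 gives $L_xq=L_qx$ for every idempotent $q$. Since $D$ is dense, $L_x$ depends only on $x$. Therefore $x\circ y=L_xy$ is bilinear and commutative on $D$.

A simple element $y$ with $\|y\|_\infty\le1$ is a convex combination of elements $p-p'$. Each $L_{p-p'}=P_p-P_{p'}$ is a contraction for $\|\cdot\|_\infty$. Consequently,

$$\|L_xy\|_\infty=\|L_yx\|_\infty\le\|x\|_\infty\|y\|_\infty$$

for $x\in D$ and simple $y$. By density, the product extends to a bounded commutative bilinear product on $A$ with identity $e$.

For a frame $(u_i)$, we have $u_i\circ u_j=\delta_{ij}u_i$, and the operators $L_{u_i}$ commute by Lemma 6(d). So for simple $x$, polynomials in $x$ agree with the given calculus and $L_x$ commutes with $L_{x^2}$. Uniform approximation extends both statements to every $x\in A$. The second statement is the Jordan identity. The first shows that $\pm x\le e$ implies $0\le x^2\le e$. By fact (c) of Section 1, $A$ is a JB-algebra with the stated cone and calculus.

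By reflexivity, a bounded increasing net in $A$ converges weakly in $X$ to its supremum. Thus $A$ is monotone complete, and positive functionals in $X^*$ are normal. They separate points because $K$ is closed, convex, and pointed. Hence $A$ is a JBW-algebra. Finally, every symmetry has the form $p-p'$, and $U_{p-p'}=2P_p+2P_{p'}-I$. So $\tau$ is a trace by Lemma 6(a). $\square$

## 5. Norm Formula and Lipschitz Constants

We next identify the norm of $X$. Let $E$ be the center-valued trace of $A$.

**Lemma 12.** *For every $x\in A$, we have $\|x\|=\|E(x^2)^{1/2}\|$.*

*Proof.* *Step 1.* Let $u\perp v$ be nonzero idempotents with $v=U_wu$ for a symmetry $w$. Fix $y\in A_{(u+v)'}$. We show that

$$\|y+\lambda u+\mu v\|\quad\text{depends only on }\lambda^2+\mu^2. \tag{11}$$

The subalgebra generated by $u,w,e$ is special by the Shirshov–Cohn theorem [23]. In an associative envelope, $v=wuw$. The element $k=uw+wu$ then satisfies $k^2=u+v$ and $u\circ k=v\circ k=k/2$. Thus $V=\operatorname{span}\{u,v,k\}$ is a copy of the algebra of real symmetric $2\times2$ matrices.

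For a rank-one idempotent $p\in V$, we have $P_p=2L_p^2-L_p$. So $S_p$ fixes $y$ and acts on $V$ as the Frobenius-orthogonal reflection that negates $p$. These reflections generate an infinite subgroup of $O(3)$ with no invariant line. Its closure therefore contains $SO(3)$, which proves (11).

Since $Eu=Ev$, a change of $(\lambda,\mu)$ that preserves $\lambda^2+\mu^2$ also preserves $E((y+\lambda u+\mu v)^2)$.

*Step 2.* The isometry $S_{s(x_-)}$ takes $x$ to $|x|$, so we may assume $x\ge0$. Up to an error that tends to zero in $\|\cdot\|_\infty$ with $\eta$, we can write

$$x=\sum_{j=m}^n\sqrt{j\eta}\,u_j$$

for a frame $(u_j)$. Suppose that $n-m\ge2$, and apply fact (e) of Section 1 to $u_m$ and $u_n$. It gives a central idempotent $c$ such that $u=c\circ u_m$ is carried by a symmetry to an idempotent $v\le c\circ u_n$. By Step 1, we can replace the coefficients of $u$ and $v$ as follows:

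$$\big(\sqrt{m\eta},\sqrt{n\eta}\big)\longmapsto\big(\sqrt{(m+1)\eta},\sqrt{(n-1)\eta}\big).$$

This changes neither $\|x\|$ nor $E(x^2)$, and it removes the level $m$ from $c\circ x$. In the same way, we remove the level $n$ from $c'\circ x$.

Repeat this operation inside each central summand. After finitely many steps, each summand has at most two levels, and they are consecutive. The resulting element $\tilde x\ge0$ has the same norm as $x$, satisfies $E(\tilde x^2)=E(x^2)$, and has its square within $\eta$ of a central element. It follows that $\|\tilde x^2-E(x^2)\|_\infty\le2\eta$, and hence

$$\|\tilde x-E(x^2)^{1/2}\|_\infty\le\sqrt{2\eta}.$$

Let $\eta\to0$. $\square$

**Theorem 13.** *Let $X$ be a reflexive real Banach space with a spectral calculus. The following statements are equivalent.*

- (a) *The absolute value is nonexpansive, that is, (2) holds.*
- (b) *For every Lipschitz $f$, the maps $f^X$ and $f$ have the same Lipschitz constant.*
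- (c) *There are a J​BW-algebra $A$ with a faithful normal trace and a lattice norm $\rho$ on its center such that $X$ is the completion of $A$ in the norm (3), and each $f^X$ is the continuous extension of the functional calculus of $A$.*

*Moreover, for any $A$ and $\rho$ as in (c), the completion carries a spectral calculus satisfying (b), whether or not it is reflexive.*

*Proof.* We begin with the last assertion. The center-valued form $E(x\circ y)$ is positive definite. Minkowski's inequality at each character of the center shows that (3) is a norm.

For idempotents $u,v$, the identity $EU_{u-u'}=E$ gives $E(u\circ v)=E(P_uv)\ge0$, where $P_u=2L_u^2-L_u$ is the usual positive compression. For simple elements $x=\sum\lambda_iu_i$ and $y=\sum\mu_jv_j$, we obtain

$$\begin{aligned}E\big((f(x)-f(y))^2\big)&=\sum_{i,j}(f(\lambda_i)-f(\mu_j))^2E(u_i\circ v_j)\\&\le\operatorname{Lip}(f)^2\,E\big((x-y)^2\big).\end{aligned}$$

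By density, $f$ extends to the completion with Lipschitz constant at most $\operatorname{Lip}(f)$. Equality holds because $f(te)=f(t)e$. Conditions (C1)–(C3) hold on $A$, and they pass to the completion by this estimate. This also proves (c) $\Rightarrow$ (b).

The implication (b) $\Rightarrow$ (a) is immediate.

For (a) $\Rightarrow$ (c), use Theorem 11 and Lemma 12, with $\rho$ the restriction of the norm to the center. It is a lattice norm by Lemmas 1(b) and 12. For $x\in X$,

$$\pm\big(f(x)-f(\kappa_n(x))\big)\le\operatorname{Lip}(f)\,(|x|-ne)_+\longrightarrow0.$$

So $f^X$ agrees with the continuous extension constructed above. $\square$

**Corollary 14.** *Let $X$ be a reflexive space with a spectral calculus satisfying (2).*

- (a) *If $K$ is not a direct sum of two nonzero cones, then $X$ is a Hilbert space, with $\|x\|^2=\|e\|^2\tau(x^2)/\tau(e)$ on $A$.*
- (b) *If $X$ is finite-dimensional, then it is a Euclidean Jordan algebra, $K$ is its symmetric cone, and $f^X$ is Löwner's operator. The norm is an absolute norm of the Frobenius norms of the components in the simple ideals.*

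*Proof.* A central idempotent $c$ gives $K=P_cK\oplus P_{c'}K$. So in (a) the center is $\mathbb Re$, and Lemma 12 applies. In (b), density gives $A=X$, and a finite-dimensional JB-algebra is a Euclidean Jordan algebra. The description of the norm is (3). $\square$

Reflection methods such as the Peaceman–Rachford iteration compose absolute values with other maps. The next consequence concerns such compositions, and its hypothesis is unaffected by passing to an equivalent norm.

**Corollary 15.** *Let $X$ be a reflexive space with a spectral calculus. Suppose that all finite compositions of translations and the map $x\mapsto|x|$ have a common Lipschitz constant. Then the conclusions of Theorem 11 hold.*

*Proof.* Let $\mathcal S$ be the semigroup of these compositions, and put

$$N(h)=\sup\{\|\Phi(x+h)-\Phi(x)\|\mid\Phi\in\mathcal S,\ x\in X\}.$$

This function is even and subadditive. It is positively homogeneous, since $\mathcal S$ is invariant under conjugation by positive scalings. So $N$ is an equivalent norm.

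For $\Phi\in\mathcal S$ and $a,y\in X$, the map $z\mapsto\Phi(a-|y|+|z|)$ belongs to $\mathcal S$. Evaluating it at $x$ and at $y$ shows that $N(|x|-|y|)\le N(x-y)$. Apply Theorem 11 to $(X,N)$. $\square$

## 6. Final Remarks

The following examples show what happens when the hypotheses are relaxed.

**Example 16.**

(a) *Composition is needed for decreasing functions too.* With the Euclidean norm, the maps (1) satisfy (C1), (C3), and (2); see [1, 2]. They satisfy (C2) whenever $g$ is nondecreasing, since such $g$ preserves the order of the spectral values. For $\theta\ne45^\circ$ and $n\ge2$, however, $x\mapsto x^2$ is not even and therefore not quadratic; compare [1, Example 22].

(b) *Changing the norm does not repair the $p$-order cones.* Let $Y$ be a nonzero reflexive space. For $x=(x_1,x_2)\in\mathbb R\times Y$, put

$$f(x)=\tfrac12f(x_1-\|x_2\|)\,(1,-\bar x_2)+\tfrac12f(x_1+\|x_2\|)\,(1,\bar x_2),$$

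where $\bar x_2=x_2/\|x_2\|$, and $\bar x_2$ is any unit vector if $x_2=0$. This is a spectral calculus with positive cone $\{x\mid\|x_2\|\le x_1\}$. We have

$$x^2=(x_1^2+\|x_2\|^2,\ 2x_1x_2),$$

which is quadratic only when $Y$ is a Hilbert space. For every other $Y$, Theorem 11 shows that (2) fails in every equivalent norm. In particular, this holds for $Y=\ell_p^m$ with $p\ne2$ and $m\ge2$.

(c) *The constant in (2) cannot be increased.* Take $Y=\ell_p^m$ in (b), with the Euclidean norm on $\mathbb R\times\mathbb R^m$. On the region $|x_1|<\|x_2\|_p$,

$$|x|=\big(\|x_2\|_p,\ x_1x_2/\|x_2\|_p\big),$$

and elsewhere $|x|=\pm x$. As $p\to2$, the $p$-norm tends to the $2$-norm in $C^1$ on the unit sphere. Hence the Lipschitz constant of $x\mapsto|x|$ tends to $1$, although none of these calculi with $p\ne2$ and $m\ge2$ comes from a Jordan algebra.

The defect of circular cones observed in [1] is thus an instance of a general obstruction. In finite dimensions, a calculus satisfying (C1) and (C3) whose positive cone is nonsymmetric must give up either the composition rule or the Lipschitz constant, in every norm.

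Our proof uses reflexivity for the Borel calculus, the projections $P_p$, and the exposing functionals. We do not know whether, in an arbitrary Banach space, (C1)–(C3) and (2) force the bounded part to be a JB-algebra.
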